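# Satisfiability of Single-Agent Arbitrary Public Announcement Logic on Linear Orders is $\Sigma^1_1$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrary Public Announcement Logic (APAL) with common knowledge is known to be $\Sigma^1_1$-hard for three $S5$ agents, whereas it is decidable for one. We show that a single agent suffices, without common knowledge, if her relation is a linear order. More generally, given the usual infinite supply of propositional variables, satisfiability of single-agent APAL is $\Sigma^1_1$-hard on every elementary class of transitive frames of unbounded depth. It is $\Sigma^1_1$-complete on linear orders and on the frames of $K4$, $S4$, $S4.2$ and $S4.3$, so none of these logics of announcements has a finitary axiomatisation. For elementary classes of transitive frames of bounded width the result is optimal, since bounded depth then gives decidability.

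## 1 Introduction

**Arbitrary Public Announcements.** In *epistemic logic* (EL), the formula $\square\varphi$ expresses that an agent knows $\varphi$. *Public announcement logic* (PAL) [14] adds formulas $[\psi]\varphi$, which are evaluated by discarding the states where $\psi$ fails. *Arbitrary PAL* (APAL) [2] adds a quantifier: $[!]\varphi$ says that $\varphi$ holds after every truthful quantifier-free announcement. A survey of APAL and its relatives can be found in [7].

**Known Lower Bounds.** French and van Ditmarsch [9] proved that multi-agent APAL is undecidable on $S5$-models, and Ågotnes, van Ditmarsch and French [1] showed that two agents are enough. Galimullin and Kuijer [10] added common knowledge and obtained a much higher bound: with three agents, satisfiability is $\Sigma^1_1$-hard. Their proof builds a grid in which each agent sees only neighbouring states, and traverses it by common knowledge. They stress that it depends both on common knowledge and on the relations being equivalences.

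For one $S5$ agent, APAL is no more expressive than EL [2] and is decidable [1]. So the bound of [10] can reach a single agent only on other frames. The natural candidates are the transitive ones, which model an agent with positive introspection. They include the frames of the familiar logics of knowledge [16]
$$S4\subset S4.2\subset S4.3\subset S4F\subset S4.4\subset S5 .$$
A transitive relation is an unpromising place for a grid, as it does not distinguish one step from many. The logic $S4.3$ of linear orders is especially tame: all its normal extensions are finitely axiomatisable and decidable [8]. We know of no earlier undecidability result for APAL with one transitive relation.

**Overview of the results.** We prove that satisfiability of single-agent APAL is $\Sigma^1_1$-hard on every elementary class of transitive frames of unbounded depth, and even on the single frame $(\mathbb Q,\le)$. We also prove that it is decidable on every class of transitive frames of bounded depth and bounded width. Thus the problem is $\Sigma^1_1$-complete for the first three logics displayed above and decidable for the last three.

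As in [10], we reduce from the recurring tiling problem. Our grid points, however, are *valuations*, and each of them occurs several times along a line. The reduction rests on two tests. The first checks that two states agree on all propositional variables, including those that the formula does not mention. The second checks that a stretch of the line is finite.

Several ingredients have precedents. Enforcing uniqueness of neighbours by a universally quantified announcement comes from [9, 10]. Our two tests exploit the two known sources of the expressivity of APAL, namely quantification over all variables and over all modal depths [2, 7]. Both use the fact that an announcement can make distinguishable states indistinguishable, which also underlies [3, 13]. Treating labels along a line as data that can only be compared for equality is familiar from logics of data words [6].

**Outline.** Section 2 fixes the definitions. Section 3 contains the reduction, and Section 4 the decidability result. Section 5 summarises the picture and lists the remaining cases.

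## 2 Arbitrary Public Announcement Logic on Transitive Frames

There is one agent, and $P$ is a countably infinite set of propositional variables.

**Definition 2.1.** The language of APAL is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\square\varphi\mid[\varphi]\varphi\mid[!]\varphi\qquad(p\in P).$$
The duals are written $\Diamond$, $\langle\psi\rangle$ and $\langle!\rangle$. Omitting $[!]$ gives PAL, omitting also $[\varphi]$ gives EL, and omitting also $\square$ gives the *Boolean* formulas.

**Definition 2.2.** A *model* $M=(S,R,V)$ consists of a frame $(S,R)$ and a map $V:P\to2^S$. We say that $x$ *sees* $y$ if $xRy$. The *valuation of a state* is the set of variables true there. The Boolean clauses are standard, and
$$\begin{aligned}
M_x\models\square\varphi&\iff M_y\models\varphi\text{ for all }y\text{ with }xRy,\\
M_x\models[\psi]\varphi&\iff M_x\models\psi\text{ implies }M^\psi_x\models\varphi,\\
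M_x\models[!]\varphi&\iff M_x\models[\psi]\varphi\text{ for all }\psi\in\mathsf{PAL},
\end{aligned}$$
where $M^\psi$ is the restriction of $M$ to the states that satisfy $\psi$.

The reduction axioms of PAL [14] hold on all frames, so we may let $[!]$ range over EL. We call $M^\chi$, for $\chi\in\mathsf{EL}$, a *definable submodel* of $M$. A definable submodel of a definable submodel of $M$ is itself definable in $M$. APAL is invariant under bisimulation, since a bisimulation restricts to one between the updated models.

**Definition 2.3.** Let $(S,R)$ be transitive. The *cone* of $s$ is the subframe consisting of $s$ and the states it sees. A *cluster* is a class of the relation '$x=y$ or $xRyRx$'. A *strict chain* is a sequence of states in which each state sees the next and is not seen by it. The *depth* of a class of frames is the supremum of the sizes of its strict chains. Its *width* is the supremum of the sizes of sets of pairwise unrelated states within one cone. A class is *elementary* if it is defined by a set of first-order sentences.

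Truth at $s$ depends only on the cone of $s$. We say that a model is *generated by* $s$ if it equals this cone.

**Remark 1.** On transitive frames, single-agent common knowledge of $\varphi$ is $\varphi\wedge\square\varphi$. Hence all our results also hold for the logic APALC of [10]. They have no analogue for the group and coalition announcements considered there. An announcement $\square\psi$ that is true at $s$ is true throughout the cone of $s$, so those quantifiers are vacuous for one agent.

## 3 The Satisfiability Problem of Single-Agent APAL is $\Sigma^1_1$-hard

**Definition 3.1.** A *tile* assigns colours to the sides north, south, east and west. A *tiling* by a finite set $\mathrm T$ of tiles is a map $f:\mathbb N\times\mathbb N\to\mathrm T$ such that the east colour of $f(i,j)$ is the west colour of $f(i+1,j)$, and the north colour of $f(i,j)$ is the south colour of $f(i,j+1)$. Given $\tau^*\in\mathrm T$, a tiling is *recurring* if $f(0,j)=\tau^*$ for infinitely many $j$.

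Deciding whether $(\mathrm T,\tau^*)$ has a recurring tiling is $\Sigma^1_1$-complete [11]. Fix such an instance. Up to and including Theorem 1, all frames are preorders, that is, reflexive and transitive.

We use the following variables, which we call *kinds*:

- four *sorts*, identified with the elements of $\mathsf{Sort}=\{0,1\}^2$;
- three auxiliary kinds $p$, $q$ and $z$;
- *markers* $w$, $l$, $r$, and $l_c,r_c$ for each sort $c$.

Put $D=\mathsf{Sort}\cup\{p,q,z\}$ and $\mathit{cell}:=\bigvee\mathsf{Sort}$. States satisfying $\mathit{cell}$ are *cells*. For a sort $c$, let $c^\to$, $c^\uparrow$ and $c^\nearrow$ be the results of adding $(1,0)$, $(0,1)$ and $(1,1)$ to $c$ modulo 2. There is also a variable $t_\tau$ for each tile $\tau$, and a variable $\mathsf{first}$ for the first column.

It will help to have the intended model $M^f$ of a tiling $f$ in view. Let the valuation $v_{i,j}$ consist of the sort $(i\bmod2,\ j\bmod2)$, the variable $t_{f(i,j)}$, the variable $\mathsf{first}$ if $i=0$, and a private variable $n_{i,j}$. The private variables will not occur in the formula that we construct. The model is the total preorder
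$$s\;<\;B\;<\;l\;<\;Z_*\;<\;r\;<\;\underbrace{l_c\;<\;Z_c\;<\;r_c}_{\text{once for each sort }c}\;<\;w\;<\;U,$$
in which a state sees its own cluster and everything to its right. Here and below, each occurrence of a kind or of some $v_{i,j}$ stands for a separate state with exactly that valuation. The state $s$ has the empty valuation, and the other parts are as follows.

- $B$ is a cluster consisting of $p$, $q$ and all $v_{i,j}$.
- $U$ is a cluster consisting of $p$, $q$, $z$ and all $v_{i,j}$.
- $Z_c$ has one block $v_{i,j}<v_{i+1,j}<v_{i,j+1}<v_{i,j}$ for each $v_{i,j}$ of sort $c$.
- $Z_*$ depends on a partition of $\mathbb N\times\mathbb N$ into finite sequences, called *segments*, which is arbitrary for now. It has one block $v_{a_1}<p<q<\dots<v_{a_k}<p<q$ for each segment $(a_1,\dots,a_k)$.

In each $Z_c$ and in $Z_*$, the blocks are ordered like the negative integers. The underlying frame therefore does not depend on $\mathrm T$, $f$ or the segments. We call it $\mathfrak F$.

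### 3.1 Comparing Valuations

To say that certain states occur in a given order, we write
$$\mathit{seq}(\varphi_1,\dots,\varphi_k):=\Diamond(\varphi_1\wedge\Diamond(\varphi_2\wedge\dots\wedge\Diamond\varphi_k)).$$
Let $\mathit{high}_c:=\mathit{seq}(z,c)$ for $c\in D$. For $c\in D\setminus\{z\}$, let
$$\begin{aligned}
\mathit{twin}_c&:=[c\vee z](\Diamond z\wedge[!]\square\Diamond c),\\
\mathit{one}_c&:=\mathit{high}_c\wedge[!]\big(\mathit{high}_c\to\square(c\wedge\Diamond w\to\mathit{twin}_c)\big).
\end{aligned}$$
While the marker $w$ is present, an announcement can treat $U$ differently from the rest of the model. The formula $\mathit{twin}_c$ removes the markers and then checks that the current state cannot be separated from the $c$-states of $U$. The formula $\mathit{one}_c$ requires this however $U$ has been thinned out, and that is possible only if a single valuation of kind $c$ is in play.

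Let $\mathit{kinds}$ be an EL formula saying that the current state has no kind, that no visible state has two kinds, and that each visible cell satisfies exactly one $t_\tau$. Put
$$\begin{aligned}
\mathit{base}:={}&\mathit{kinds}\wedge\square(\Diamond z\wedge\Diamond p)\wedge\square\big(z\to\square\textstyle\bigvee D\big)\wedge\neg\mathit{seq}(l,\neg l,l)\\
&\wedge\bigwedge_{c\in D}[!](\mathit{high}_c\to\square\,\mathit{high}_c)\wedge\bigwedge_{c\in\mathsf{Sort}}\square(c\to\mathit{twin}_c).
\end{aligned}$$

Suppose that $M$ is generated by $s$ and that $M_s\models\mathit{base}$. A state is *high* if some $z$-state of $M$ sees it. High states see only high states, and they see no markers. A valuation $u$ occurring in $M$ is *named* if some Boolean formula $\beta_u$ is true in $M$ at exactly the states with valuation $u$.

Call a model *flat* if, for every Boolean $\beta$ that is true somewhere, $\Diamond\beta$ is true everywhere. By induction, every EL formula is equivalent in a flat model to a Boolean one. Consequently every $c$-state of a flat model satisfies $[!]\square\Diamond c$.

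**Lemma 1.** Let $M$ be generated by $s$, with $M_s\models\mathit{base}$. Let $N$ be a definable submodel of $M$, let $x$ be a state of $N$, and let $c\in D\setminus\{z\}$.

(a) If $N_x\models c\wedge\mathit{twin}_c$ and $\beta$ is a Boolean formula true at $x$, then $N_x\models\mathit{seq}(z,c\wedge\beta)$.

(b) If a Boolean $\beta$ is true at a high state or at a cell of $M$, then $\mathit{seq}(z,\beta)$ is true throughout $M$. On the high states of $M$, every EL formula is equivalent to a Boolean one.

(c) If all $c$-states of $N$ have the same valuation and $N_x\models\mathit{high}_c$, then all $c$-states of $N$ satisfy $\mathit{twin}_c$, and $N_x\models\mathit{one}_c$.

(d) If $N_x\models\mathit{one}_c$, then all states $y$ of $N$ with $xRy$ and $N_y\models c\wedge\Diamond w$ have the same valuation. If there is such a state and $c$ is a sort, then this valuation is named.

*Proof.* (a) In $N^{c\vee z}$, the state $x$ sees a $z$-state. Both survive the announcement $z\vee\beta$, and afterwards the $z$-state sees a $c$-state. That $c$-state satisfies $\beta$.

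(b) If $\beta$ is true at a cell, then it is true at a high state, by (a) and the last conjunct of $\mathit{base}$. So let $\beta$ be true at a high state, of kind $d\in D$. After the announcement $d\to\beta$, the formula $\mathit{high}_d$ holds at $s$, and hence at every surviving state. All surviving states therefore satisfy $\mathit{seq}(z,\beta)$ in $M$. Every state sees a $z$-state and a $p$-state, at least one of which survives. This proves the first claim. It follows that the high states form a flat submodel closed under $R$, which gives the second claim.

For the remaining parts, write $N=M^\chi$, and let $\gamma$ be a Boolean formula equivalent to $\chi$ on the high states.

(c) We show that $N^{c\vee z}$ is flat. Let a Boolean $\beta$ be true at one of its states. We may take that state to be high, because all $z$-states are high and the only valuation of kind $c$ occurs at a high state of $N$. By (b), every state sees a high state satisfying $\beta\wedge\gamma\wedge(c\vee z)$, and such a state belongs to $N^{c\vee z}$.

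So $N^{c\vee z}$ is flat and contains a $z$-state, and hence all $c$-states of $N$ satisfy $\mathit{twin}_c$. The same argument applies to every definable submodel of $N$ in which $\mathit{high}_c$ holds at $x$. Thus $N_x\models\mathit{one}_c$.

(d) Since $N_x\models\mathit{high}_c$, there is a $z$-state $z_0$ of $N$ that is seen by $x$ and sees a $c$-state of $N$. Let $y'$ be any $c$-state of $N$ seen by $z_0$, and let $y$ be as in the statement. We claim that $y$ and $y'$ have the same valuation.

Otherwise some literal $\delta$ is true at $y$ and false at $y'$. Announce $c\to(\Diamond w\vee\neg\delta)$ in $N$. The states $x,y,z_0,y'$ and all $w$-states survive, so $y$ satisfies $\mathit{twin}_c$ afterwards. By (a), some high state satisfying $c\wedge\delta$ has survived. But high states do not satisfy $\Diamond w$, a contradiction. This proves the claim, and with it the first assertion.

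Now let $c$ be a sort. We show that $c\wedge\gamma$ names the valuation of $y$. It is true at $y'$, and therefore at every state with that valuation. Suppose that some state of $M$ satisfies $c\wedge\gamma\wedge\delta$, where $\delta$ is a literal false at $y$. By (b), $z_0$ sees a high state satisfying this formula. That state belongs to $N$, contrary to the claim. ∎

### 3.2 Encoding the Grid

Adjacency is read off the blocks of $Z_c$ by the formula
$$\mathit{link}(c,\varphi):=\mathit{seq}(l_c,c,\varphi,c,r_c,w).$$
Once the valuation of sort $c$ is fixed, there should be only one neighbour in each direction:
$$\mathit{unique}:=\bigwedge_{c\in\mathsf{Sort}}\ \bigwedge_{d\in\{c^\to,c^\uparrow\}}[!]\neg\big(\mathit{one}_c\wedge\mathit{link}(c,d\wedge\langle!\rangle\mathit{twin}_d)\wedge\mathit{link}(c,d\wedge\neg\langle!\rangle\mathit{twin}_d)\big).$$
Neighbouring tiles have to fit. In the next formula, the disjunction ranges over the triples such that $\tau'$ may stand to the east of $\tau$ and $\tau''$ to its north:
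$$\mathit{match}_c:=\big(\mathsf{first}\to\mathit{seq}(c^\uparrow\wedge\mathsf{first},w)\big)\wedge\bigvee_{\tau,\tau',\tau''}\big(t_\tau\wedge\mathit{seq}(c^\to\wedge t_{\tau'},w)\wedge\mathit{seq}(c^\uparrow\wedge t_{\tau''},w)\big).$$
Let $\mathit{ones}:=\bigwedge_{d\in\mathsf{Sort}}\mathit{one}_d$. Every cell of $B$ should be the lower left corner of a square whose four corners occur both in $B$ and in $Z_*$:
$$\begin{aligned}
\mathit{corners}_c:={}&\mathit{link}(c,c^\to)\wedge\mathit{link}(c,c^\uparrow)\wedge\mathit{link}(c^\to,c^\nearrow)\wedge\mathit{link}(c^\uparrow,c^\nearrow)\\
&\wedge\bigwedge_{d\in\mathsf{Sort}}\mathit{seq}(d,p,q,l,d,r,w),\\
\mathit{square}:={}&\bigwedge_{c\in\mathsf{Sort}}\square\big(c\wedge\Diamond l\to\langle!\rangle(\mathit{ones}\wedge\mathit{corners}_c\wedge\mathit{match}_c)\big).
\end{aligned}$$
The grid formula is
$$\Psi_{\mathrm T}:=\mathit{base}\wedge\mathit{seq}(\mathit{cell}\wedge\mathsf{first},l)\wedge\mathit{unique}\wedge\mathit{square}.$$

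**Lemma 2.** If $f$ is a tiling, then $M^f_s\models\Psi_{\mathrm T}$.

*Proof.* The quantifier-free conjuncts are immediate. If $\mathit{high}_c$ holds after an announcement, then the $z$-state and a $c$-state of $U$ have survived, and all states see them. For a sort $c$, the restriction of $M^f$ to $c\vee z$ is flat, because all its valuations occur in $U$. So $\mathit{base}$ holds, and Lemma 1 applies to $M^f$.

For $\mathit{unique}$, suppose that $\mathit{one}_c$ holds at $s$ after some announcement. By Lemma 1(d), the $c$-states on all paths witnessing $\mathit{link}(c,d)$ have a common valuation $v_{i,j}$. These paths therefore all pass through the only $d$-state in the block of $v_{i,j}$ in $Z_c$. This state cannot satisfy both $\langle!\rangle\mathit{twin}_d$ and its negation.

For $\mathit{square}$, the cells satisfying $\Diamond l$ are those of $B$. At $v_{i,j}$, announce
$$\mathit{cell}\to(n_{i,j}\vee n_{i+1,j}\vee n_{i,j+1}\vee n_{i+1,j+1}).\tag{1}$$
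One valuation of each sort remains, so $\mathit{ones}$ holds by Lemma 1(c). The other two conjuncts hold by the construction of $M^f$. ∎

For the converse, let $M$ be generated by $s$. For valuations $u,v$ of cells, with $u$ of sort $c$, write $u\Rightarrow v$ if $M$ has a path that visits, in this order, an $l_c$-state, states with valuations $u,v,u$, an $r_c$-state and a $w$-state.

**Lemma 3.** Suppose that $M_s\models\Psi_{\mathrm T}$. Let $G$ be the set of valuations of the cells that satisfy $\Diamond l$.

(a) Every $u\in G$ is named, and $M_s\models\mathit{seq}(p,q,l,\beta_u,r,w)$.

(b) For $u\in G$ of sort $c$, there is exactly one valuation $\mathrm{right}(u)$ of sort $c^\to$ with $u\Rightarrow\mathrm{right}(u)$, and exactly one valuation $\mathrm{up}(u)$ of sort $c^\uparrow$ with $u\Rightarrow\mathrm{up}(u)$. Both belong to $G$. If $u$ contains $\mathsf{first}$, then so does $\mathrm{up}(u)$.

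(c) Some $u_0\in G$ contains $\mathsf{first}$, and assigning to $(i,j)$ the tile of $\mathrm{right}^i(\mathrm{up}^j(u_0))$ gives a tiling.

*Proof.* We begin with uniqueness.

**Claim.** Let $u$ have sort $c$, and let $v,v'$ have sort $d\in\{c^\to,c^\uparrow\}$. If $u$ and $v$ are named, $u\Rightarrow v$ and $u\Rightarrow v'$, then $v=v'$.

**Proof of the claim.** Suppose that $v\ne v'$. Fix two witnessing paths, and let $y$ and $y'$ be their $d$-states. Let $N$ be the result of announcing
$$(c\to\beta_u)\wedge\big(d\to(\beta_v\vee\Diamond w)\big).$$
Both paths survive, as do $s$, all $z$-states, and all states with valuation $u$ or $v$. By Lemma 1(b,c), $N_s\models\mathit{one}_c$. For the same reason, $y$ satisfies $\mathit{twin}_d$ after the further announcement $d\to\beta_v$. So $N_y\models\langle!\rangle\mathit{twin}_d$.

On the other hand, $N$ contains no high state satisfying $d\wedge\neg\beta_v$. Lemma 1(a) thus gives $N_{y'}\models\neg\langle!\rangle\mathit{twin}_d$. This contradicts $\mathit{unique}$ and proves the claim.

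Now let $x$ be a cell satisfying $\Diamond l$, with valuation $u$ and sort $c$. Let $N$ be the submodel that $\mathit{square}$ provides at $x$. For each sort $d$, there are $d$-states of $N$ that are seen by $x$ and satisfy $\Diamond w$ in $N$. By Lemma 1(d), they have a common named valuation $u_d$. The state $x$ is among them for $d=c$, so $u_c=u$.

The last conjunct of $\mathit{corners}_c$ shows that every $u_d$ lies in $G$, and it gives (a). The other conjuncts give
$$u\Rightarrow u_{c^\to}\Rightarrow u_{c^\nearrow}\qquad\text{and}\qquad u\Rightarrow u_{c^\uparrow}\Rightarrow u_{c^\nearrow}.$$
Together with the claim and $\mathit{match}_c$, this proves (b). It also shows that $\mathrm{up}(\mathrm{right}(u))=\mathrm{right}(\mathrm{up}(u))$, and that the tiles of $\mathrm{right}(u)$ and $\mathrm{up}(u)$ fit the tile of $u$. The second conjunct of $\Psi_{\mathrm T}$ supplies $u_0$, and (c) follows. ∎

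### 3.3 Encoding Recurrence

The part $Z_*$ of the intended model records how long the first column waits for the next $\tau^*$. Its cells are recognised by $\mathit{mid}:=\neg\Diamond l\wedge\mathit{seq}(r,w)$. A cell that is still waiting must be followed by its upper neighbour, and no grid point may be repeated:
$$\begin{aligned}
\mathit{climb}&:=\bigwedge_{c\in\mathsf{Sort}}\square\Big(c\wedge\mathit{mid}\wedge\mathsf{first}\wedge\neg t_{\tau^*}\to\langle!\rangle\big(\mathit{ones}\wedge\mathit{link}(c,c^\uparrow)\wedge\mathit{seq}(p,q,c^\uparrow,r,w)\big)\Big),\\
\mathit{fresh}&:=\bigwedge_{c\in\mathsf{Sort}}[!]\neg\big(\mathit{one}_c\wedge\mathit{seq}(l,c,p,c,r,w)\big).
\end{aligned}$$
An endless wait would produce an infinite path on which $p$ and $q$ alternate. We detect such a path with the formula
$$\mathit{loop}:=\langle!\rangle\square(\Diamond p\wedge\Diamond q).$$
A cluster $\{p,q\}$ can be isolated by an announcement if it lies before finitely many alternations. The next lemma shows that it makes no difference to $\mathit{loop}$ if it lies before an infinite alternating path.

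**Lemma 4.** Let $N$ be a model in which every state satisfies exactly one of $p$ and $q$, states of the same kind have the same valuation, and every $p$-state sees a $q$-state. Let $N'$ be a submodel closed under $R$, such that every state outside $N'$ sees an infinite alternating path in $N'$. If $\mathit{loop}$ is true somewhere in $N$, then it is true somewhere in $N'$.

*Proof.* Let the *rank* $h(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the numbers of steps of alternating paths starting at $x$. For finite $n$, the conditions $h(x)\ge n$ and $h(x)=n$ are EL-definable. Ranks do not increase along $R$, and finite ranks decrease when the kind changes. Following a longest alternating path shows that a state of finite rank $n$ sees exactly the ranks $0,\dots,n$. States of rank $0$ are $q$-states, so the kind of a state of finite rank is determined by the parity of its rank.

Assume that $\mathit{loop}$ is false throughout $N'$. We first show that every state of infinite rank sees all finite ranks. For $n\in\mathbb N$, let $X_n$ be the definable set of states of $N'$ that have rank greater than $n$ and see no state of rank $n$. Any $y\in X_n$ has infinite rank. It therefore sees a state of the opposite kind and of rank greater than $n$, and that state is again in $X_n$. Announcing $X_n$ would thus witness $\mathit{loop}$, so $X_n$ is empty. This deals with the states of $N'$. Every other state sees a state of $N'$ of infinite rank.

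Next, for each $\chi\in\mathsf{EL}$ there is an $n$ such that the truth of $\chi$ at $x$ depends only on the pair consisting of the kind of $x$ and $\min(h(x),n)$. The atomic and Boolean cases are clear. If $n$ works for $\chi$, then $n+1$ works for $\Diamond\chi$. Indeed, if $h(x)\le n$, then $h(x)$ determines which pairs $x$ sees. If $h(x)\ge n+1$, then $x$ sees the ranks $0,\dots,n+1$, and hence every pair that occurs in $N$.

Finally, let $\chi\in\mathsf{EL}$ be true at $x$. Then $x$ sees a $\chi$-state of finite rank: either $x$ itself, or a state of the same kind and of sufficiently large finite rank. Choose one of least rank. It sees no $\chi$-state of the opposite kind, so $\chi$ does not witness $\mathit{loop}$ at $x$. Hence $\mathit{loop}$ is false throughout $N$. ∎

We apply this test after every announcement that leaves only a final stretch of the alternations in $Z_*$. Let $\pi:=(p\vee q)\wedge\Diamond r$, and put
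$$\begin{aligned}
\mathit{cut}&:=\mathit{seq}(p,q,l,\mathit{cell},r)\wedge\neg\mathit{seq}(l,p\vee q,\mathit{cell},r),\\
\mathit{finite}&:=[!]\Big(\mathit{cut}\to\big(\Diamond\langle\pi\rangle\mathit{loop}\wedge\neg\Diamond\langle\pi\wedge\neg\Diamond l\rangle\mathit{loop}\big)\Big),\\
\Phi_{\mathrm T}&:=\Psi_{\mathrm T}\wedge\mathit{one}_p\wedge\mathit{one}_q\wedge\mathit{climb}\wedge\mathit{fresh}\wedge\mathit{finite}.
\end{aligned}$$

**Theorem 1.** If $(\mathrm T,\tau^*)$ has a recurring tiling, then $\Phi_{\mathrm T}$ is satisfiable on $\mathfrak F$. If $\Phi_{\mathrm T}$ is satisfiable on some preorder, then $(\mathrm T,\tau^*)$ has a recurring tiling.

*Proof.* Let $f$ be a recurring tiling. Form the segments by cutting the first column, read upwards, after each occurrence of $\tau^*$. Let every other position be a segment by itself.

Lemma 2 gives $M^f_s\models\Psi_{\mathrm T}$, and Lemma 1(c) gives $\mathit{one}_p$ and $\mathit{one}_q$. A cell satisfying the antecedent of $\mathit{climb}$ lies in $Z_*$ and is not the last of its segment, so announcement (1) is a witness. Each $v_{i,j}$ occurs only once in $Z_*$, so $\mathit{fresh}$ follows from Lemma 1(d).

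For $\mathit{finite}$, suppose that $\mathit{cut}$ holds after an announcement. Then $l$, $r$, the states $p$ and $q$ of $B$, and some cell of $Z_*$ have survived. All surviving $p$- and $q$-states of $Z_*$ lie to the right of that cell, so there are finitely many of them, say $m$.

Announcing $\pi$ now leaves a cluster $\{p,q\}$ followed by a chain of $m$ states. The cluster is defined by the formula saying that an alternating path with $m+1$ steps starts here, so $\mathit{loop}$ holds in it. Announcing $\pi\wedge\neg\Diamond l$ leaves only the finite chain. There $\mathit{loop}$ fails, as the last state of any submodel sees only itself. Hence $M^f_s\models\Phi_{\mathrm T}$.

Conversely, let $M_s\models\Phi_{\mathrm T}$, with $M$ generated by $s$. Suppose that the tiling of Lemma 3(c) is not recurring. Then there is a $v\in G$ such that every $\mathrm{up}^k(v)$, for $k\ge0$, contains $\mathsf{first}$ and does not contain $t_{\tau^*}$. Let $c$ be the sort of $v$, and put
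$$\nu:=\beta_v\wedge\mathit{mid},\qquad\mathit{before}:=\mathit{seq}(l,\nu),\qquad\mathit{after}:=\mathit{mid}\wedge\neg\Diamond\nu .$$

**Claim.** Every state satisfying $\mathit{before}$ sees an infinite alternating path of states satisfying $\mathit{after}$.

**Proof of the claim.** Such a state sees an $l$-state that sees a $\nu$-state $x_0$. Suppose that $x_k$ satisfies $\mathit{mid}$ and has valuation $\mathrm{up}^k(v)$. By $\mathit{climb}$ and Lemma 1(d), there is a path $x_kRp_kRq_kRx_{k+1}$ through a $p$-state and a $q$-state to a cell that satisfies $\mathit{seq}(r,w)$. The valuation $v'$ of this cell has the sort of $\mathrm{up}^{k+1}(v)$, and $\mathrm{up}^k(v)\Rightarrow v'$. By Lemma 3(b), $v'=\mathrm{up}^{k+1}(v)$. The formula $\neg\Diamond l$ persists along $R$, so $p_k$, $q_k$ and $x_{k+1}$ all satisfy $\mathit{mid}$, and the construction continues.

Suppose that one of the $p_k$ or $q_k$ sees a $\nu$-state. Then so does $p_0$, and $\mathit{seq}(l,\beta_v,p,\beta_v,r,w)$ holds at $s$. The announcement $c\to\beta_v$ preserves this path and makes $\mathit{one}_c$ true, by Lemma 1(b,c). This contradicts $\mathit{fresh}$ and proves the claim.

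Let $\theta:=\mathit{before}\vee\mathit{after}$, and let $K$ be the result of announcing
$$(\mathit{cell}\to\nu)\wedge(q\to\theta)\wedge\big(p\to(\theta\wedge\Diamond(q\wedge\theta))\big).$$
The state $s$ and all markers survive.

We check that $K_s\models\mathit{cut}$. On the path given by Lemma 3(a) for $v$, the cell satisfies $\nu$, since $\mathit{base}$ contains $\neg\mathit{seq}(l,\neg l,l)$. So the whole path survives, which gives the first conjunct. A surviving $p$- or $q$-state that is seen by an $l$-state satisfies $\neg\Diamond l$, and hence satisfies $\mathit{after}$ in $M$. It therefore sees no surviving cell, which gives the second conjunct.

Put $N=K^\pi$ and $N'=K^{\pi\wedge\neg\Diamond l}$. Then $N$ consists of all surviving $p$- and $q$-states, and $N'$ consists of those that satisfy $\mathit{after}$ in $M$. All these states satisfy $\Diamond w$ in $M$. By $\mathit{one}_p$, $\mathit{one}_q$ and Lemma 1(d), their kinds determine their valuations. Every $p$-state of $N$ sees a $q$-state of $N$, and $N'$ is closed under $R$ within $N$. The claim supplies the remaining hypothesis of Lemma 4. But $\mathit{finite}$ says that $\mathit{loop}$ is true somewhere in $N$ and nowhere in $N'$, a contradiction. ∎

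We now drop reflexivity and pass to general classes of frames. Subframes are induced subframes, and they need not be closed under $R$.

**Theorem 2.** Let $\mathcal C$ be a class of transitive frames, some member of which has a subframe isomorphic to $\mathfrak F$, $(\mathbb Q,\le)$ or $(\mathbb Q,<)$. Then satisfiability of single-agent APAL on $\mathcal C$ is $\Sigma^1_1$-hard. In particular, this holds for every elementary class of transitive frames of unbounded depth.

*Proof.* Obtain $\varphi^+$ from $\varphi$ by recursively replacing each $\square\psi$ with $\psi\wedge\square\psi$. Let $o$ be a new variable. We map $(\mathrm T,\tau^*)$ to
$$\langle o\rangle\big(\Phi_{\mathrm T}^+\wedge[!]\Diamond\top\wedge\square[!]\Diamond\top\big).\tag{2}$$

Suppose that (2) is true at a state $s$ of a transitive model. Let $M$ be the cone of $s$ after announcing $o$. Every state of $M$ satisfies $[!]\Diamond\top$. Hence $\chi\to\Diamond\chi$ is valid in every definable submodel $K$ of $M$, for all $\chi\in\mathsf{EL}$. It follows that EL formulas have the same extensions in $K$ and in its reflexive closure $K^\circ$, so the two models have the same definable sets.

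Let $\varphi$ be a formula whose explicit announcements are all in EL. Induction on $\varphi$, simultaneously for all $K$, now shows that $K_x\models\varphi^+$ if and only if $K^\circ_x\models\varphi$. This applies to $\Phi_{\mathrm T}$, so Theorem 1 gives a recurring tiling.

Conversely, let $f$ be a recurring tiling. Take the model $M^f$ from Theorem 1 and make $o$ true everywhere, which does not change the definable sets. Then (2) holds at $s$.

Replace each cluster of $\mathfrak F$ by a copy of $\mathbb N$, mapped onto the cluster so that every state has infinitely many preimages. The result is a countable linear order $L$, which embeds in $\mathbb Q$. With the valuation pulled back, the map is a bisimulation both for $(L,\le)$ and for $(L,<)$. In each of the three cases, therefore, a member of $\mathcal C$ has a subframe carrying a model bisimilar to $M^f$. Making $o$ false outside this subframe satisfies (2).

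Finally, a class of unbounded depth has arbitrarily long strict chains consisting only of reflexive states, or only of irreflexive states. If the class is elementary, then by compactness some member contains $(\mathbb Q,\le)$ or $(\mathbb Q,<)$. ∎

The matching upper bound is routine.

**Lemma 5.** Every countable set of states of a model $M$ lies in a countable elementary submodel whose states satisfy the same APAL formulas as in $M$. On a class of frames defined by a recursive set of first-order sentences, satisfiability is in $\Sigma^1_1$.

*Proof.* Extend the standard translation of modal logic by treating $[\psi]$ as relativisation, and $[!]\varphi$ as the conjunction of all $[\chi]\varphi$ with $\chi\in\mathsf{EL}$. The recursion is on the number of quantifiers and then on length. This maps APAL effectively into a countable fragment of $L_{\omega_1\omega}$, so the first assertion is the downward Löwenheim–Skolem theorem for such fragments [12].

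Thus $\varphi$ is satisfiable on the class if and only if there are a structure on a subset of $\mathbb N$ and a truth assignment for the fragment that obeys Tarski's clauses, verifies the frame axioms, and verifies the translation of $\varphi$ at some state. These conditions on the structure and the assignment are arithmetical. ∎

**Corollary 1.** Satisfiability of single-agent APAL is $\Sigma^1_1$-complete on linear orders and on the frames of each of $K4$, $KD4$, $S4$, $S4.2$ and $S4.3$.

**Corollary 2.** On each of these classes, the set of validities is $\Pi^1_1$-complete. It is therefore not recursively enumerable and has no finitary axiomatisation.

## 4 The Satisfiability Problem is Decidable for Bounded Depth and Width

When there are few clusters, the quantifier can be replaced by finitely many quantifiers over Boolean formulas.

**Lemma 6.** For each $n$ there is a formula $\eta_n\in\mathsf{EL}$ with the following property. In a transitive model with at most $n$ clusters, every EL formula is equivalent to a result of substituting Boolean formulas for the variables of $\eta_n$.

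*Proof.* Write $x\approx_ky$ if $x$ and $y$ agree on all $\Diamond\chi$ with $\chi$ of modal depth less than $k$. States in one cluster see the same states, so $\approx_k$ has at most $n$ classes. A set is definable with depth at most $k$ exactly if, on each class, it agrees with some Boolean formula. If $\approx_k$ and $\approx_{k+1}$ coincide, then depth $k+1$ defines no new sets, and so neither does any greater depth. They do coincide for some $k<n$.

The classes of $\approx_{k+1}$ are separated by $n$ formulas $\Diamond\chi_1,\dots,\Diamond\chi_n$, where the $\chi_i$ have depth at most $k$. Every formula of depth at most $k+1$ is therefore equivalent to one of the form
$$\bigvee_{I\subseteq\{1,\dots,n\}}\Big(\beta_I\wedge\bigwedge_{i\in I}\Diamond\chi_i\wedge\bigwedge_{i\notin I}\neg\Diamond\chi_i\Big)$$
with Boolean $\beta_I$. Nesting this pattern $n$ times, with distinct variables in all Boolean positions, gives $\eta_n$. ∎

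We use the following theorem of Rabin [15]: the theory of the Cantor space, with equality, membership, and quantifiers over points, closed sets and $F_\sigma$ sets, is decidable. This language can express that a set is clopen. It can also express that a set is finite, by saying that it is closed and discrete.

**Theorem 3.** Satisfiability of single-agent APAL is decidable on every class $\mathcal C$ of transitive frames of bounded depth and bounded width.

*Proof.* The number of clusters in a cone is at most the product of the two bounds. Collapsing clusters to points thus turns the cones of $\mathcal C$ into finitely many finite frames. It suffices to treat one of them, say $(\{1,\dots,m\},Q)$.

Record the cluster sizes of a cone as a vector in $\{1,2,\dots,\omega\}^m$, counting every infinite size as $\omega$. Let $X$ be the downward closure of the set of vectors that arise from cones of $\mathcal C$ with this collapse. Admitting all frames with this collapse and with vectors in $X$ does not change satisfiability: by Lemma 5 we can pass to a countable submodel that meets all clusters, and we can then duplicate states. By Dickson's lemma, the complement of $X$ has finitely many minimal elements. So $X$ is defined by a Boolean combination of conditions 'the $j$-th entry is less than $k$', with $k\le\omega$.

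Identify valuations with points of the Cantor space $2^P$, so that Boolean formulas correspond to clopen sets. Up to bisimulation, a countable model is given by the sets $A_1,\dots,A_m$ of valuations in its clusters. These sets are countable, and hence $F_\sigma$.

Conversely, take non-empty $F_\sigma$ sets $A_j$ with size vector in $X$, and a clopen set $O_a$ for each variable $a$ of the input formula. Form the model with states $(j,x)$ for $x\in A_j$, in which $(j,x)$ sees $(k,y)$ if $jQk$, and $a$ is true at $(j,x)$ if $x\in O_a$. Let the remaining variables enumerate all clopen sets. Then Boolean formulas again correspond exactly to clopen sets.

For a tuple $\delta=(\delta_1(x),\dots,\delta_m(x))$ of formulas describing a submodel, we define a formula $\varphi^\delta_j(x)$ saying that $\varphi$ is true at $(j,x)$ in that submodel. The definition commutes with the Boolean connectives, and
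$$\begin{aligned}
a^\delta_j(x)&:=x\in O_a,\\
(\square\varphi)^\delta_j(x)&:=\bigwedge_{k:\,jQk}\forall y\,\big(\delta_k(y)\to\varphi^\delta_k(y)\big),\\
([\psi]\varphi)^\delta_j(x)&:=\psi^\delta_j(x)\to\varphi^{\delta'}_j(x),\quad\text{where }\delta'_k:=\delta_k\wedge\psi^\delta_k,\\
([!]\varphi)^\delta_j(x)&:=\forall\text{ clopen }\vec O\ \big([\eta_m(\vec O)]\varphi\big)^\delta_j(x).
\end{aligned}$$
In the last clause, the variables of $\eta_m$ are interpreted by fresh set variables $\vec O$. That clause is correct by Lemma 6, since every submodel has at most $m$ clusters.

Start with $\delta_j(x):=x\in A_j$, add the size conditions, and quantify existentially over the $A_j$, the $O_a$ and the state of evaluation. The resulting sentence of Rabin's language expresses satisfiability. ∎

Theorem 3 covers $K45$, $KD45$, $S4F$ and $S4.4$, whose cones have at most two clusters. Combined with Theorem 2, it gives a dichotomy.

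**Corollary 3.** On an elementary class of transitive frames of bounded width, satisfiability of single-agent APAL is decidable if the depth is bounded, and $\Sigma^1_1$-hard otherwise.

**Remark 2.** The bound on width cannot be omitted. In $M^f$, make distinct blocks of each $Z_c$ unrelated, and replace $Z_*$ by pairwise unrelated states, one for each $v_{i,j}$. The result is a preorder of depth 31, and the proof of Lemma 2 applies to it unchanged. By Lemma 3, $\Psi_{\mathrm T}$ is satisfiable on preorders of depth at most 31 if and only if $\mathrm T$ has a tiling. The latter problem is undecidable [5].

## 5 Discussion

The $\Sigma^1_1$ lower bound of [10] survives with one agent and without common knowledge, as soon as an elementary class of transitive frames allows arbitrarily long chains. Table 1 places this result next to the earlier ones.

| Frames | Agents | Satisfiability |
|---|---|---|
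| $S5$, with common knowledge | 3 | $\Sigma^1_1$-hard [10] |
| $S5$ | 2 | undecidable [1] |
| $S5$ | 1 | decidable [1, 2] |
| $K45$, $KD45$, $S4F$, $S4.4$ | 1 | decidable (Theorem 3) |
| $K4$, $KD4$, $S4$, $S4.2$, $S4.3$, linear orders | 1 | $\Sigma^1_1$-complete (Corollary 1) |

*Table 1: Satisfiability of APAL.*

The frame $\mathfrak F$ is a total preorder with no infinite ascending strict chain. It is therefore a single-agent plausibility frame in the sense of Baltag and Smets [4], with $\square$ read as safe belief. By Theorem 2, reasoning about what one such agent can come to believe safely through announcements is already $\Sigma^1_1$-hard.

Our reduction uses transitivity throughout, and it needs infinitely many variables to name the grid points. It does not address non-transitive frames, finite sets of variables, or the question about several $S5$ agents without common knowledge raised in [10]. Among elementary classes of transitive frames, the case that remains is bounded depth with unbounded width. Remark 2 shows that undecidability occurs there, but our finiteness test needs long chains, and we do not know whether the validities are recursively enumerable.
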